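# On the Number of Newton Steps Needed to Learn the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting an $n\times n$ kernel matrix of unit trace to linear measurements by least squares. The quadratic form $Q$ of the loss is a black box. One query returns either an exact product with $Q$, or the exact solution of one linear system in $Q+D$, for any positive semidefinite operator $D$ chosen by the algorithm. If $Q$ has condition number $\kappa$, accelerated gradient descent comes within a factor two of the optimal loss in $O(\sqrt\kappa)$ queries, and an interior-point method does so in $O(\sqrt n\log n\kappa)$ queries. We prove that, for $\kappa\le n^{10}$, no algorithm, even a randomized one, beats the better of these two methods by more than a factor polylogarithmic in $n$. As a consequence, the factor $\sqrt\nu$ in the Nesterov–Nemirovski bound for $\nu$-self-concordant barriers is optimal up to logarithms, among all randomized algorithms that access the barrier through values, gradients, Hessian products and Newton solves.

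## 1 Introduction

Learning the kernel from the data has been treated with two kinds of optimization methods. Lanckriet et al. [10] cast the problem as a semidefinite program and solved it by interior-point methods. Bousquet and Herrmann [3] bounded the statistical complexity of several classes of kernel matrices. They also found semidefinite programming expensive, and replaced it by gradient descent over a smaller class. We ask whether some method can be fundamentally better than both.

We take the class of all kernel matrices with fixed trace and the squared loss on linear measurements, as in Tsuda et al. [16]. Here gradient methods depend polynomially on the conditioning. Interior-point methods remove this dependence at the price of about $\sqrt n$ Newton steps [14]. The number of linear systems solved is the usual measure of cost for such methods [11].

Known lower bounds for interior-point methods concern particular families of algorithms. Todd and Ye [15] treated long-step methods for linear programming. Deza et al. [6] and Allamigeon et al. [1] constructed central paths that are hard to follow. These results do not constrain an algorithm that uses its linear solver in another way.

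Lower bounds for arbitrary randomized algorithms are known for matrix-vector products, from Simchowitz et al. [18], Braverman et al. [4] and Shamir [17]. However, an unconstrained quadratic is minimized by a single linear solve. Bounds for second-order oracles [2] and ball oracles [5] use non-quadratic functions and are not expressed through a barrier parameter.

We prove a lower bound that matches the interior-point bound up to logarithms. It allows randomization, unlimited computation between queries, exact answers, and arbitrarily conditioned operators $D$. To our knowledge it is the first such bound for randomized algorithms. Randomization is a real resource here: it is used in the best known bounds on the number of solves for linear programming [11].

The hard instance is a randomly rotated chain, an idea that goes back to Nemirovski and Yudin [12]. As in [18], a planted structure is masked by random matrix noise. Our chain is made of rank-one matrices, and $\sqrt n$ of its links fit inside the semidefinite cone. We surround it by a spectrum spread evenly over all scales, so that every Newton system reduces to a few applications of functions of $Q$.

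Section 2 states the results and defines the instance. Section 3 shows that the links can only be found one after another. Section 4 reduces exact Newton systems to that situation, and Section 5 completes the proof.

## 2 Optimizing over Kernel Matrices with Fixed Trace

Let $E$ be the space of symmetric $n\times n$ matrices. It has dimension $N=n(n+1)/2$, inner product $\langle X,X'\rangle=\operatorname{tr}XX'$ and norm $|X|$. We write $\|\cdot\|$ for operator norms, $I$ for the identity matrix and $\mathrm{Id}$ for the identity operator on $E$. Let
$$\mathcal K=\{K\in E: K\succeq0,\ \operatorname{tr}K=1\}.$$
Entries, squared distances and unnormalized alignments are linear measurements $\langle X_i,K\rangle$ of a kernel matrix. Given targets $z_i$, the squared loss on $\mathcal K$ equals $\sum_i\langle X_i-z_iI,K\rangle^2$. We therefore consider
$$f_Q(K)=\langle K,QK\rangle,\qquad v(Q)=\min_{K\in\mathcal K}f_Q(K),$$
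where $Q$ is a self-adjoint operator on $E$ with $\mathrm{Id}\preceq Q\preceq\kappa\,\mathrm{Id}$. Every such $Q$ arises from $N$ measurements.

An algorithm knows $n$ and $\kappa$. It makes adaptive queries of two types:

* a *product*, which maps $X\in E$ to $QX$;
* a *solve*, which maps an operator $D\succeq0$ on $E$ and $h\in E$ to $(Q+D)^{-1}h$.

It then outputs a matrix in $\mathcal K$. Its choices are arbitrary measurable functions of its random coins and of earlier answers.

### 2.1 Known upper bounds

Accelerated projected gradient descent [13], started at $I/n$, reaches
$$f_Q(K)\le\big(1+O(\kappa/q^2)\big)\,v(Q)\tag{1}$$
with $q$ products. Indeed, the minimizer $K^*$ satisfies $|K^*-I/n|^2\le|K^*|^2\le v(Q)$.

Path following for $tf_Q(K)-\ln\det K$ reaches $(1+\varepsilon)v(Q)$ in $O(\sqrt n\log(n\kappa/\varepsilon))$ Newton steps [14]. Here we use $v(Q)\ge1/n$. Each step takes one product and, because of the trace constraint, two solves.

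### 2.2 The lower bound

**Theorem 1** *Let $n$ be sufficiently large, let $4\le\kappa\le n^{10}$, and let $1\le q\le\sqrt n/\ln^{12}n$ be an integer. There is a distribution on operators with $\mathrm{Id}\preceq Q\preceq\kappa\,\mathrm{Id}$ such that, for every randomized algorithm making at most $q$ queries, the output $K$ satisfies*
$$f_Q(K)\ \ge\ \frac{\kappa}{q^2\ln^{11}n}\,v(Q)$$
*with probability at least $0.9$.*

Thus, up to logarithms, solves do not improve on the gradient rate (1) until about $\sqrt n$ of them have been made. Combining the theorem with Section 2.1 gives the following.

**Corollary 1** *Let $n$ be large and $\ln^{24}n\le\kappa\le n^{10}$. The number of queries needed to find, with probability $2/3$, a matrix $K\in\mathcal K$ with $f_Q(K)\le2v(Q)$ lies between*
$$\frac{\min\{\sqrt\kappa,\sqrt n\}}{\ln^{12}n}\qquad\text{and}\qquad O\big(\min\{\sqrt\kappa,\sqrt n\ln n\}\big).$$

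**Corollary 2** *Suppose that a bounded convex set is given by a $\nu$-self-concordant barrier. One call returns, at a chosen interior point, the value and gradient of the barrier and the products of its Hessian and inverse Hessian with a chosen vector. In the worst case, a randomized algorithm needs $\Omega(\sqrt\nu/\ln^{12}\nu)$ calls to find, with probability $2/3$, a point that minimizes a linear function to within $\nu^{-3}$ times its range. This holds in dimension $O(\nu^2)$.*

**Proof:** Take $\kappa=n$ and minimize $t$ over $\{(K,t):K\in\mathcal K,\ f_Q(K)\le t\le2n\}$, inside the hyperplane $\operatorname{tr}K=1$. The standard barrier $-\ln\det K-\ln(t-f_Q(K))-\ln(2n-t)$ has parameter $\nu=n+2$. Its Hessian is a positive multiple of $Q$, plus a known positive operator, plus terms of bounded rank that are known after one product. By block elimination, each call costs $O(1)$ queries. An error of $2n\nu^{-3}\le1/n\le v(Q)$ gives a factor two, so Corollary 1 applies. $\square$

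### 2.3 The hard instance

Throughout, $n$ is large, $c$ and $C$ are positive absolute constants, and
$$\ell=\ln n,\quad L=\lfloor\log_2\kappa\rfloor,\quad T=q\lceil\ell^5\rceil,\quad\theta=T\ell^3,\quad\beta=T\ell^4.$$
Then
$$2\le L\le15\ell,\quad T\le\sqrt n/\ell^6,\quad\beta\le\sqrt n/\ell^2,\quad\beta^2/\sqrt n\le T\ell^2,\quad T\beta/n\le\ell^{-8}.\tag{2}$$

Let $u_1,\dots,u_{2T}$ be a uniformly random orthonormal family in $\mathbb R^n$, and put $a_t=u_tu_t^\top-I/n$. Gram–Schmidt applied to $I,a_1,\dots,a_{2T}$ gives $b_0=I/\sqrt n$ and
$$b_t=c_t\Big(a_t+\frac{\sum_{j<t}a_j}{n-t+1}\Big)=c_t\Big(u_tu_t^\top-\frac{I-\sum_{j<t}u_ju_j^\top}{n-t+1}\Big),\tag{3}$$
where $c_t=(1-\frac1{n-t+1})^{-1/2}$. In particular $b_t\succeq-2I/n$. Let $F$ be the span of $b_0,\dots,b_{2T}$. Put $m_0=b_0$ and, for $1\le t\le T$,
$$m_t=\frac{b_{2t-1}+b_{2t}}{\sqrt2},\quad p_t=\frac{b_{2t-1}-b_{2t}}{\sqrt2},\quad x_t=\frac{m_{t-1}+p_t}{\sqrt2},\quad y_t=\frac{m_{t-1}-p_t}{\sqrt2}.$$
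The $x_t$, the $y_t$ and $m_T$ form an orthonormal basis of $F$. We call them the *planted eigenvectors*, and define
$$Qx_t=x_t,\qquad Qm_T=m_T,\qquad Qy_t=2^{L-1}y_t.$$
On $F^\perp$, the operator $Q$ has eigenvalues $1,2,\dots,2^{L-1}$, with multiplicities as equal as possible and uniformly random eigenspaces. Let $P_j$ be the spectral projection of $Q$ for the eigenvalue $2^j$.

The distribution in Theorem 1 is that of $Q+W$, where $W$ is independent of $Q$ and uniform on the convex body $\Omega=\{W:0\preceq W\preceq\mathrm{Id}\}$. From now on $Q$ denotes the operator just defined.

**Lemma 1** *We have $v(Q)\le3T/n$. If $K\in\mathcal K$ and $|\langle K,a_t\rangle|\le1/(10\sqrt n)$ for $t=2T-1,2T$, then $f_Q(K)\ge\kappa/(128nT)$.*

**Proof:** Consider
$$X_+=\sqrt2\sum_tx_t+m_T=b_0+\sqrt2\sum_tb_{2t-1},\qquad X_-=\sqrt2\sum_ty_t+m_T=b_0+\sqrt2\sum_tb_{2t}.$$
Both have trace $\sqrt n$. Both are $\succeq I/(2\sqrt n)$, because $T=o(\sqrt n)$. So $X_+/\sqrt n$ belongs to $\mathcal K$, and its loss is $(2T+1)/n$.

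Every $K\in\mathcal K$ satisfies $\langle K,X_-\rangle\ge1/(2\sqrt n)$ and $|\langle K,\sum_{j<t}a_j\rangle|\le1$. By (3) and the hypothesis, $\langle K,m_T\rangle\le1/(4\sqrt n)$. Hence $\langle K,\sqrt2\sum_ty_t\rangle\ge1/(4\sqrt n)$. This gives $f_Q(K)\ge2^{L-1}/(32nT)$, and $2^{L-1}\ge\kappa/4$. $\square$

## 3 Hiding the Eigenvectors

By Lemma 1, a good output must be correlated with the end of the chain. We now show that this is impossible in an auxiliary game. We use the following standard facts [7, 19].

* A standard Gaussian element $G$ of $E$ has $\|G\|\le2\sqrt n$ with probability at least $1-e^{-cn}$.
* For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+r$ of $\sqrt m$ with probability at least $1-2e^{-r^2/2}$.
* For a standard Gaussian vector $g$ and $\tau\ge1$, we have $|g^\top Mg-\operatorname{tr}M|\le C\tau|M|$ with probability at least $1-2e^{-\tau}$ (Hanson–Wright).
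* A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $r$ with probability at most $2e^{-cdr^2}$.

### 3.1 One hidden vector

**Lemma 2** *Let $u$ be uniform on the unit sphere of a subspace $S\subset\mathbb R^n$ of codimension at most $2T$. Let $a=uu^\top-I/n$ and $Y=G+sa$, where $G$ is an independent standard Gaussian in $E$ and $0\le s\le\beta$ is fixed. Let $H$ be a traceless matrix with $|H|\le1$, and $\Gamma$ an orthogonal projection on $E$ of rank at least $N/(4L)$. Both may depend on $Y$ and on independent randomness. For $T\le\tau\le\sqrt n$, with probability at least $1-Ce^{-\tau}$,*
$$|Y|\le3n,\qquad n|\langle H,a\rangle|\le C\Big(\tau+\frac{\beta^2}{\sqrt n}+\frac{\beta|\langle H,Y\rangle|}n\Big),\qquad|\Gamma a|^2\ge\frac cL.$$

**Proof:** We may assume $\|Y\|\le3\sqrt n$, which gives the first claim. Condition on $Y$ and on the independent randomness. Let $d=\dim S$, let $P_S$ be the projection onto $S$, and put $M=sP_SYP_S$. Then $\|M\|\le3\beta\sqrt n\le3n/\ell^2$. The conditional density of $u$ is proportional to $\exp(u^\top Mu)$.

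We compare this law with the direction of a Gaussian vector, as in [8]. Choose $\gamma$ so that $\Sigma=(\gamma-2M)^{-1}$, acting on $S$, is positive and has trace one. Then $|\gamma-d|\le2\|M\|$. Let $z=\Sigma^{1/2}g$, with $g$ standard Gaussian in $S$.

The direction $z/|z|$ has density proportional to $\rho(u)^{-d/2}$, where $\rho(u)=\gamma-2u^\top Mu$. The ratio of the conditional density of $u$ to this density is proportional to $\rho^{d/2}e^{-\rho/2}$. It is therefore within a constant factor of its maximum when $|\rho-d|\le C\sqrt d$. Since $\rho(z/|z|)=|g|^2/|z|^2$, Chebyshev's inequality shows that this event has probability at least $1/2$. The ratio has mean one, so it is bounded by a constant. It thus suffices to prove the second claim with $z/|z|$ in place of $u$.

Write $\Sigma=P_S/\gamma+2M/\gamma^2+\Sigma'$, where $|\Sigma'|\le C\sqrt n\|M\|^2/n^3\le C\beta^2/n^{3/2}$. As $H$ is traceless, $|\langle H,P_S\rangle|\le\sqrt{2T}$. Also $|Y-P_SYP_S|\le C\sqrt{Tn}$. Hence
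$$n|\langle H,\Sigma\rangle|\le C\big(\sqrt T+\beta^2/\sqrt n+\beta|\langle H,Y\rangle|/n\big).$$
By the Hanson–Wright inequality, $|z^\top Hz-\langle H,\Sigma\rangle|\le C\tau/n$ with probability at least $1-2e^{-\tau}$. Moreover $|z|^2\ge1/2$ except with probability $e^{-cn}$. Since $\langle H,a\rangle=z^\top Hz/|z|^2$, the second claim follows.

For the third claim, first let $u$ be uniform and $\Gamma$ fixed. The covariance of $a$ is $\frac2{d(d+2)}$ times the projection onto the traceless matrices supported on $S$. This space has codimension at most $2Tn+1$, so $\mathbb E|\Gamma a|^2\ge c/L$. The map $u\mapsto|\Gamma a|$ is 2-Lipschitz. So, with a smaller $c$, the claim fails with probability at most $2e^{-cn/L}$. Passing to the conditional law multiplies this by at most $e^{2\|M\|}=e^{o(n/L)}$. $\square$

### 3.2 The game

Let $\delta=n^{-A}$, where $A\ge4$ is an absolute constant fixed in Section 5. A randomized player plays rounds $i=1,\dots,T$. At the start of round $i$ it knows $u_1,\dots,u_{2i-2}$, and the other indices are called *hidden*. Put
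$$\mathcal V_i=\operatorname{span}\{I,\ a_t\ (t\le2i),\ H_k,\ Y_{kj}\ (k\le i)\},$$
where the matrices $H_k$ and $Y_{kj}$ are produced as follows.

1. The player chooses a unit matrix $H_i\perp\mathcal V_{i-1}$. It may also announce one matrix of norm at most one, and two orthogonal projections of rank at least $N/(4L)$.
2. Fresh standard Gaussians $G_{i1},\dots,G_{i,L-1}\in E$ are drawn and not shown. The player receives a *report* of each inner product among $I$, all the $a_t$, and the $H_k,G_{kj}$ with $k\le i$. The report of a number $r$ is $\delta\lfloor r/\delta+U\rfloor$, with an independent $U$ uniform on $[0,1]$. Each number is reported once.
3. The player chooses $s_{ijt}\in\delta\mathbb Z$ for $t>2i$, subject to the budget $\sum_{k\le i}\sum_js_{kjt}^2\le\beta^2$ for each $t$. It receives $u_{2i-1}$, $u_{2i}$ and
$$Y_{ij}=G_{ij}+\sum_{t>2i}s_{ijt}a_t.$$

**Lemma 3** *For every player, the following hold with probability $1-o(1)$, uniformly over players.*

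*(a) $\sum_{i,k,j}\langle H_i,G_{kj}\rangle^2\le(3T\beta)^2$.*

*(b) $\sum_i\langle H_i,a_t\rangle^2\le\theta^2/n^2$ for every $t$.*

*(c) Every announced matrix $X$ satisfies $|\langle X,a_t\rangle|\le C\beta/n$ for all $t$ hidden at that time.*

*(d) Every announced projection $\Gamma$ satisfies $|\Gamma X|^2\ge c|X|^2/L$ for all $X$ in the span of the $a_t$ hidden at that time.*

**Proof:** For $i\le k$, the variables $\langle H_i,G_{kj}\rangle$ are standard normal. We may assume that they, and all the $\langle a_t,G_{kj}\rangle$, are at most $\ell$ in absolute value. For $i>k$ we have $H_i\perp Y_{kj}$, so
$$\langle H_i,G_{kj}\rangle=-\sum_ts_{kjt}\langle H_i,a_t\rangle.$$
By the Cauchy–Schwarz and Bessel inequalities, the squares of these terms sum to at most $2T\beta^2\cdot2T$. This proves (a).

Fix a round $i$ and an index $t$ hidden at its start. Condition on all $u_{t'}$ with $t'\ne t$, on the player's coins, and on the variables $U$. Call *advice* the following list, over $k<i$ and all $j$: the numbers $s_{kjt}$, and the numbers $\langle a_t,H_k\rangle$ and $\langle a_t,G_{kj}\rangle$ rounded to $\delta^2\mathbb Z$. It has at most $2TL$ entries, each bounded by $n$. So it takes at most $\exp(CT\ell^2)$ values.

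For each fixed value of the advice that respects the budget, we define a *replay* of the game, up to step 1 of round $i$. The replay sees $u_t$ only through the matrices $\tilde Y_{kj}=G_{kj}+s_{kjt}a_t$. From these it forms the $Y_{kj}$ exactly. It computes the numbers to be reported by substituting $G_{kj}=\tilde Y_{kj}-s_{kjt}a_t$ and reading inner products with $a_t$ from the advice. For example,
$$\langle G,G'\rangle=\langle\tilde Y,\tilde Y'\rangle-s\langle a_t,G'\rangle-s'\langle a_t,G\rangle-ss'|a_t|^2.$$

With the correct advice, each computed number is within $n\delta^2$ of the true one. In the real game there are at most $n^2$ reports. Except with total probability $2n^3\delta=o(1)$, none of them would be changed by an error of this size. On that event, for all $i$ and $t$ at once, the replay with the correct advice coincides with the real game.

For fixed advice, let $s$ be the norm of the vector $(s_{kjt})_{k,j}$ and let $\hat s$ be its direction, chosen arbitrarily if $s=0$. An orthogonal change of variables turns the $\tilde Y_{kj}$ into
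$$Y=\sum_{k,j}\hat s_{kj}G_{kj}+sa_t$$
and independent noise. (If $i=1$, let $Y$ be an independent Gaussian.) So Lemma 2 applies to everything the replay computes. We apply it to the announced projections $\Gamma$ and to the following matrices $H$:

* $\sum_{k\le i}\alpha_kH_k$, for $\alpha$ in a $\frac12$-net of the unit sphere of $\mathbb R^i$ with at most $5^T$ points;
* the traceless part of the announced matrix;
* the traceless parts of the $\Gamma a_{t'}$, for $t'\ne t$.

With $\tau=CT\ell^2$, we can take a union bound over these choices, over the advice, and over $i$ and $t$. The conclusions then hold in the real game.

For the first kind of $H$, part (a) gives $|\langle H,Y\rangle|\le3T\beta+\beta$. For $i=1$ the same bound follows from a Gaussian tail estimate. By (2), $n|\langle H,a_t\rangle|\le CT\ell^2=o(\theta)$. Once $u_t$ is revealed, all later $H_k$ are orthogonal to $a_t$. This proves (b).

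For the other two kinds, $|\langle H,Y\rangle|\le3n$ gives $|\langle H,a_t\rangle|\le C\beta/n$. This proves (c). It also shows that the Gram matrix of the $\Gamma a_t$, over hidden $t$, has off-diagonal row sums at most $CT\beta/n=o(1/L)$. Its diagonal entries are at least $c/L$. Since $|\sum_t\alpha_ta_t|\le|\alpha|$, part (d) follows. $\square$

*Remark:* The player receives each $a_t$ with strength $\beta$, but by (b) it can only probe $a_t$ with the smaller strength $\theta$. So it cannot amplify a weak signal by power iteration. The term $\beta^2/\sqrt n$ in Lemma 2 is what limits this argument to about $\sqrt n$ rounds.

## 4 Implementing the Queries

We show that a player can answer the queries of an algorithm. We call a quantity *negligible* if it is at most $n^C\delta$, with $C$ independent of $A$.

### 4.1 Spectral projections

**Lemma 4** *The game can be coupled with $Q$, and played, so that the following holds with probability $1-o(1)$. In every round the player can start from any matrix $X$ known to it, and end with all the $P_jX$, up to a negligible multiple of $|X|$.*

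**Proof:** *The coupling.* Let $\Pi$ be the projection onto $F^\perp$. Apply Gram–Schmidt to the family
$$\Pi H_1,\ \Pi G_{11}/\sqrt N,\dots,\Pi G_{1,L-1}/\sqrt N,\ \Pi H_2,\dots\tag{4}$$
and call the result $e_1,f_{11},\dots,f_{1,L-1},e_2,\dots$. If a residual vanishes, choose any admissible unit vector in its place. Let $\mathcal B_i$ be the span of the first $iL$ vectors, and let $\mathcal U_i=F^\perp\ominus\mathcal B_i$.

We sample $Q$ gradually. Suppose that $\mathcal B_{i-1}$ is invariant and that, given the past, the eigenspaces of $Q$ in $\mathcal U_{i-1}$ are uniformly random. The weights $\pi_{ij}=|P_je_i|^2$ then have a Dirichlet law that does not depend on the past. We let the player draw them.

Complete the unit vector $(\sqrt{\pi_{ij}})_j$ to an orthogonal $L\times L$ matrix by a fixed rule. This turns the vectors $P_je_i/\sqrt{\pi_{ij}}$ into $e_i$ and $L-1$ further orthonormal vectors. By rotation invariance, the latter form a uniform frame in $\mathcal U_{i-1}\ominus e_i$, independent of $\pi_i$. We take them to be the $f_{ij}$. Then $\mathcal B_i$ is invariant, and the eigenspaces in $\mathcal U_i$ are again uniformly random.

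In this way $Q$ has the law of Section 2.3. The matrices of the $P_j$ on $\mathcal B_i$, in the basis $(e,f)$, are known functions of the weights.

*Conditioning.* We work on the event of Lemma 3. We may also assume that all $\pi_{ij}\ge1/(2L)$, that all $|\langle b_t,G_{kj}\rangle|\le\ell$, and that the Gram matrix of the $G_{kj}/\sqrt N$ is entrywise within $\ell/n$ of the identity. By (3) and Lemma 3(b),
$$\sum_k\langle H_k,b_t\rangle^2\le4\theta^2/n^2\quad\text{for all }t.\tag{5}$$
Together with Lemma 3(a), this shows that the Gram matrix of (4) is within $O(T\beta/n)=O(\ell^{-8})$ of the identity in Frobenius norm. Gram–Schmidt therefore moves the family (4) by $O(\ell^{-8})$ in Frobenius norm. For fixed $j$, the vectors $P_je_k$ are orthogonal, with squared norms $\pi_{kj}$. Hence
$$\text{the family }(P_j\Pi H_k)_{k\le i}\text{ has least singular value at least }1/(2\sqrt L).\tag{6}$$

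*The matrices to be requested.* Let $\mathcal C_i$ be the span of all $P_jH_k$ with $k\le i$. Since $\Pi$ commutes with $Q$, it maps $\mathcal C_i$ onto $\mathcal B_i$. By a dimension count this map is bijective. So $\mathcal C_i$ is the graph of a linear map $\phi:\mathcal B_i\to F$ that commutes with $Q$. As $i$ grows, these maps extend one another. The space $\mathcal C_i$ has a basis formed by the $H_k$ and the matrices
$$Y^*_{kj}=\Pi G_{kj}+\phi(\Pi G_{kj}).$$

Let $x$ be a planted eigenvector, with eigenvalue $2^j$. Then $\phi^\top x$ lies in the span of the $P_j\Pi H_k$, and
$$\langle\phi^\top x,P_j\Pi H_k\rangle=\langle x,H_k\rangle\qquad(k\le i).\tag{7}$$
Each planted eigenvector involves at most four of the $b_t$, and conversely. So (5), (6) and (7) give $|\phi^\top b_t|\le C\sqrt L\,\theta/n$ for every $t$.

The matrix $Y^*_{kj}-G_{kj}$ lies in $F$. Its coordinate on $b_t$ is $\langle\phi^\top b_t,\Pi G_{kj}\rangle-\langle b_t,G_{kj}\rangle$. As $(k,j)$ varies, these coordinates form a vector of norm at most $C\sqrt L\,\theta$. By (3), the same holds for the coordinates on $a_t$ in the basis $I,a_1,\dots,a_{2T}$. This norm is $o(\beta)$.

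*The strategy.* These coordinates are functions of the weights and of the inner products reported in step 2. Computing them involves a Cholesky factorization of a matrix close to the identity and the linear systems (7), which are well conditioned by (6). So the reports determine them up to negligible errors. The computation starts afresh from the reports in each round, so errors do not accumulate.

The player takes as $s_{ijt}$ the computed coordinate on $a_t$, rounded to $\delta\mathbb Z$. On our event this respects the budget; if it would not, the player uses zero. After the round it adds the components on $I,a_1,\dots,a_{2i}$ itself, and obtains the $Y^*_{ij}$ up to negligible errors.

Put
$$F_i=\operatorname{span}\{x_t,y_t:t\le i\},\qquad\mathcal I_i=F_i+\mathcal C_i.$$
The space $\mathcal I_i$ is invariant under $Q$, and $F_i$ contains $I,a_1,\dots,a_{2i-2}$. The bases of $\mathcal I_i$ and $\mathcal V_i$ given above are polynomially conditioned, because (4) is nearly orthonormal. So after round $i$ the player knows $\mathcal I_i$, and the restrictions of the $P_j$ to it, up to negligible errors. Moreover, up to negligible angles,
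$$\mathcal V_{i-1}+\mathbb RH_i\ \subset\ \mathcal I_i\ \subset\ \mathcal V_i.\tag{8}$$
Given $X$, the player chooses $H_i$ so that $X\in\mathcal V_{i-1}+\mathbb RH_i$, and the lemma follows. $\square$

In particular, an approximate product costs one round.

### 4.2 Newton systems

We solve Newton systems by the Douglas–Rachford iteration [9]. The next lemma gives a rate that does not depend on the conditioning of $D$.

**Lemma 5** *Let $0\preceq B_1,B_2\preceq\mathrm{Id}$ and $\varepsilon\,\mathrm{Id}\preceq B_1+B_2\preceq(2-\varepsilon)\mathrm{Id}$. Then $\mathcal R=B_1+B_2-2B_1B_2$ satisfies $\|\mathrm{Id}-\mathcal R\|^2\le1-\varepsilon/2$.*

**Proof:** The operator $\mathrm{Id}-2\mathcal R=(\mathrm{Id}-2B_1)(\mathrm{Id}-2B_2)$ is a contraction, so $|\mathcal R\xi|^2\le\langle\xi,\mathcal R\xi\rangle$. Thus $|\xi-\mathcal R\xi|^2\le|\xi|^2-\langle\xi,\mathcal R\xi\rangle$. With $B=B_1+B_2$, we have $\langle\xi,\mathcal R\xi\rangle\ge\langle\xi,B\xi\rangle-\frac12|B\xi|^2\ge\frac\varepsilon2|\xi|^2$. $\square$

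**Lemma 6** *With probability $1-o(1)$, whenever the player of Lemma 4 is given $D\succeq0$ and $h$ depending on its knowledge, it can compute $w=(Q+D)^{-1}h$ in $O(\ell^4)$ rounds, up to a negligible multiple of $|w|$.*

**Proof:** *Removing the known part.* Suppose that $i$ rounds have been played. The player orthonormalizes its approximations of the eigenspaces of $Q$ in $\mathcal I_i$. There is then an orthogonal map $O$, negligibly far from $\mathrm{Id}$, such that the player knows exactly both $\mathcal J=O\mathcal I_i$ and the restriction $\tilde Q_{\mathcal J}$ of $\tilde Q=OQO^\top$. Since $Q+D\succeq\mathrm{Id}$, replacing $Q$ by $\tilde Q$ causes a negligible relative error in $w$. It also changes the spectral projections negligibly. We make this replacement.

Let $\mathcal Z=\mathcal J^\perp$. Block elimination gives $(\tilde Q_{\mathcal Z}+D')w_{\mathcal Z}=h'$, where $h'$ is known and
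$$D'=D_{\mathcal{ZZ}}-D_{\mathcal{ZJ}}(\tilde Q_{\mathcal J}+D_{\mathcal{JJ}})^{-1}D_{\mathcal{JZ}}\succeq0.$$
It suffices to approximate $w_{\mathcal Z}$. Indeed,
$$w=(\tilde Q_{\mathcal J}\oplus\mathrm{Id}+D)^{-1}\big(h-(\tilde Q_{\mathcal Z}-\mathrm{Id})w_{\mathcal Z}\big),$$
and the inverse here is known and has norm at most one.

*Choosing a scale.* Let $d_jN$ be the number of eigenvalues of $D'$ that are at most $2^j$. Let $j^*$ be the least $j\in\{0,\dots,L-1\}$ with $d_j+(j+1)/L\ge1$, and put $\lambda=2^{j^*}$.

Take either of the intervals $[0,\lambda/4]$ and $(2\lambda,\infty)$. Let $\mathcal L$ be the corresponding spectral subspace of $D'$, and $\mathcal M$ that of $Q$ on $\mathcal I_i^\perp$. Each eigenvalue of $Q$ has multiplicity $N/L+O(T)$. By the choice of $j^*$, either $\mathcal M=0$ or
$$\dim\mathcal L+\dim\mathcal M\le(1-1/L)N+O(TL).\tag{9}$$
We claim that
$$\operatorname{dist}(X,\mathcal L)\ge cL^{-3/2}|X|\qquad\text{for all }X\in\mathcal M.\tag{10}$$

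Assume $\mathcal M\ne0$. Let $\Gamma$ be the projection onto $(\mathcal L+\mathcal V_i)^\perp$. By (9) its rank is at least $N/(4L)$, and the player announces it in the next round. Decompose $X=X_0+X_1+X_2$ along the invariant direct sum
$$E=\mathcal I_i\oplus(F\ominus F_i)\oplus\mathcal U_i.$$
All three components have their spectrum in the chosen interval. Since $X\perp\mathcal I_i$, both $|X|$ and $|X_0|$ are at most $|X_1|+|X_2|$. By (8), $|\Gamma X_0|$ is a negligible multiple of $|X_0|$.

The interval does not contain both $1$ and $2^{L-1}$. So $X_1$ is a combination either of $m_T$ and the $x_t$ with $t>i$, or of the $y_t$ with $t>i$. Its only component in $\operatorname{span}(b_0,\dots,b_{2i})$ is along $m_i$, and it carries at most half of $|X_1|^2$. Thus, modulo $\mathcal V_i$, the matrix $X_1$ equals a combination of hidden $a_t$ of norm at least $|X_1|/\sqrt2$. Lemma 3(d) gives
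$$|\Gamma(X_1+X_2)|\ge c|X_1|/\sqrt L-|X_2|.$$

Given the past, $X_2$ ranges over a uniformly random subspace of $\mathcal U_i$, say of dimension $k$. Let $m$ be the dimension of $\mathcal U_i\cap(\mathcal L+\mathcal V_i)^\perp$. By (9), $m-k\ge N/(2L)$, so $\sqrt m-\sqrt k\ge\sqrt N/(4L)$. Write the random subspace as the range of a Gaussian matrix, and project onto this intersection. The projection annihilates $X_1$. The singular value bounds give, except with probability $Ce^{-cN/L^2}$,
$$|\Gamma(X_1+X_2)|\ge c|X_2|/L.$$
The last two displays imply $|\Gamma(X_1+X_2)|\ge cL^{-3/2}(|X_1|+|X_2|)$. Since $\operatorname{dist}(X,\mathcal L)\ge|\Gamma X|$, this proves (10). It holds for $O\mathcal M$ as well, with a smaller $c$.

*The iteration.* On $\mathcal Z$ put $B_1=\lambda(D'+\lambda)^{-1}$ and $B_2=\lambda(\tilde Q_{\mathcal Z}+\lambda)^{-1}$. By (10), the projections onto $\mathcal L^\perp$ and $(O\mathcal M)^\perp$ have sum $\succeq cL^{-3}\mathrm{Id}$. For the first interval, $\mathrm{Id}-B_1$ and $\mathrm{Id}-B_2$ dominate one fifth of these projections. For the second interval, $B_1$ and $B_2$ dominate one third of them. So Lemma 5 applies with $\varepsilon=cL^{-3}$.

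A direct computation gives $\mathcal R=(D'+\lambda)^{-1}(\tilde Q_{\mathcal Z}+D')B_2$. Hence the iteration
$$\xi\leftarrow\xi-\mathcal R\xi+(D'+\lambda)^{-1}h',$$
started at zero, converges to the point $\xi^*$ with $B_2\xi^*=w_{\mathcal Z}$. This point satisfies $|\xi^*|\le2\kappa|w|$. Each step applies $B_2$ once, which takes one round by Lemma 4. The iteration is a contraction, so the errors of the steps at most add up. After $O(L^3\ell)=O(\ell^4)$ steps, the total error is a negligible multiple of $|w|$. $\square$

### 4.3 Exact answers

An exact answer could in principle reveal the whole instance in its remote digits. The term $W$ prevents this.

**Lemma 7** *There is an absolute constant $A_0$ with the following property. Every algorithm that makes $q\le n$ exact queries to $Q+W$ can be simulated with $O(q)$ products and solves for $Q$ that have relative error at most $n^{-A_0}$. For each fixed $Q$, the laws of the two outputs are within $o(1)$ in total variation, uniformly in $Q$ and in the algorithm. The errors may depend arbitrarily on $Q$, the past and the current query.*

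**Proof:** Fix $Q$ and the coins of the algorithm, and put $\hat Q=Q+W$. Then $\mathrm{Id}\preceq\hat Q\preceq\kappa\,\mathrm{Id}$. A solve with answer $w$ reveals $\hat Qw=h-Dw$. So a transcript amounts to the knowledge of $\hat Q$ on some subspace $\mathcal S$. The operators that produce it form a convex slice of $Q+\Omega$. On this slice only the block $R=\hat Q_{\mathcal{ZZ}}$ varies, where now $\mathcal Z=\mathcal S^\perp$.

*A normal form.* By block elimination, a new solve reduces to $w=(R+D')^{-1}h'$ on $\mathcal Z$. Here $h'$ and the self-adjoint operator $D'$ are known, and $R+D'\succeq\mathrm{Id}$. Put $\Theta=(D'+\kappa)^{-1}$, so that $0\preceq\Theta\preceq\mathrm{Id}$. Unless the answer is already known, we can scale $h'$ so that $w_0=\Theta h'$ has norm one. The query then asks for the vector $r$ defined by
$$w=w_0-\Theta r,\qquad r=(R-\kappa)w.\tag{11}$$
A product has the same form, with $\Theta=0$. In both cases $\mathrm{Id}+\Theta(R-\kappa)$ and its inverse have norm at most $\kappa$. For a solve, this is because the inverse equals $\mathrm{Id}+(R+D')^{-1}(\kappa-R)$. In particular $1/\kappa\le|w|\le\kappa$.

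*The conditional law.* For a solve, the map $R\mapsto w$ has differential $\Xi\mapsto-(R+D')^{-1}\Xi w$. Its normal Jacobian is a function of $|w|$ divided by $\det(R+D')$. This determinant is a known multiple of $\det(\hat Q+D)$. For a product the Jacobian is constant. By the coarea formula and induction, the density of $\hat Q$ on its slice is proportional to $\prod_k\det(\hat Q+D_k)$, the product running over past solves. The logarithm of this density is $q\sqrt N$-Lipschitz in Frobenius norm, whatever the $D_k$ are.

*Shifting an answer.* Let $\sigma=n^{-A_1}$ for a large constant $A_1$, and let $\xi\in\mathcal Z$ satisfy $|\xi|\le n\sigma$. Put $w'=w-\Theta\xi$ and $\rho=\xi+(R-\kappa)\Theta\xi$, and define
$$\Phi_\xi(R)=R+\frac{\rho w'^\top+w'\rho^\top}{|w'|^2}-\frac{\langle\rho,w'\rangle\,w'w'^\top}{|w'|^4},$$
where elements of $E$ are treated as column vectors. The added term maps $w'$ to $\rho$. So the solution of (11) for $\Phi_\xi(R)$ is $(w',r+\xi)$.

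The added term and its derivative in $R$ are bounded by $n^C\sigma$, with $C$ independent of $A_1$. Hence $\Phi_\xi$ is injective on the slice, and its Jacobian determinant is $1\pm n^C\sigma$. By the Lipschitz bound on the density, it changes the conditional law by at most $n^C\sigma$ in total variation, plus the probability that $W$ is within $n^C\sigma$ of the boundary of $\Omega$. The body $\Omega$ is an operator norm ball of radius $1/2$ in dimension at most $N^2$. So the boundary probability, averaged over transcripts, is at most $2N^2n^C\sigma$.

Now modify the exact process. Before each answer, replace $R$ by $\Phi_\xi(R)$, with a fresh Gaussian $\xi$ of covariance $\sigma^2\mathrm{Id}$ on $\mathcal Z$. The condition $|\xi|\le n\sigma$ fails with exponentially small probability. For $A_1$ large, all the replacements together change the joint law of the transcript and the current operator by $o(1)$. In the modified process each answer is $r+\xi$.

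*The simulation.* The term added by $\Phi_\xi$ has zero compression to $\mathcal Z\ominus w'$. So at every step the current operator agrees with the original $Q+W$ on the unknown block, and is given by the transcript elsewhere.

The simulator draws $W$ itself. With one approximate product per query it knows $Q$ on an orthonormal basis of $\mathcal S$. It therefore knows the current difference $W'=\hat Q-Q\succeq0$ up to an error $n^{C-A_0}$, and it can keep its estimate positive semidefinite.

For a solve, $w$ is the $\mathcal Z$-component of $(Q+W'+D'')^{-1}h'$, where $D''$ acts on $\mathcal Z$ as
$$D''=D'+\hat Q_{\mathcal{ZS}}\hat Q_{\mathcal{SS}}^{-1}\hat Q_{\mathcal{SZ}}.$$
The operator $D''$ is known. It is positive semidefinite, being the difference between the Schur complements of $\hat Q+D$ and $\hat Q$. The full solution has norm at most $2\kappa|w|$. So one approximate solve and one approximate product give $\tilde r\in\mathcal Z$ with $|\tilde r-r|\le n^{C-A_0}$. For a product query the solve is not needed.

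The simulator answers $\tilde r+\xi$. This is within $|\tilde r-r|/\sigma$ of $r+\xi$ in total variation. Taking $A_0$ large compared with $A_1$ completes the proof. $\square$

## 5 Proof of Theorem 1

Choose $A$ so large that the negligible relative errors in Lemmas 4 and 6 are below $n^{-A_0}$. Consider any algorithm making at most $q$ queries to $Q+W$. The player runs the simulation of Lemma 7, and supplies the approximate products and solves by Lemmas 4 and 6. With probability $1-o(1)$, all of them have the required accuracy. They take $O(q\ell^4)<T$ rounds in total.

In the next round the player announces the simulated output $K$, which has $|K|\le1$. The indices $2T-1$ and $2T$ are still hidden. By Lemma 3(c) and (2), with probability $1-o(1)$,
$$|\langle K,a_t\rangle|\le C\beta/n=o(1/\sqrt n)\qquad(t=2T-1,\,2T).$$
Lemma 1 then gives $f_Q(K)\ge\kappa/(128nT)$. By Lemma 7, the same inequality holds with probability $1-o(1)$ for the true output.

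Finally, $Q\preceq Q+W\preceq2Q$. Hence $f_{Q+W}\ge f_Q$ and $v(Q+W)\le6T/n$, so that
$$\frac{f_{Q+W}(K)}{v(Q+W)}\ \ge\ \frac{\kappa}{768\,T^2}\ \ge\ \frac{\kappa}{q^2\ln^{11}n}.\qquad\square$$

## 6 Conclusion

For condition numbers up to $n^{10}$, we have determined up to logarithms how many products and linear solves it takes to fit a kernel matrix by least squares. The better of accelerated gradient descent and path following is optimal. No choice of barrier, scaling or random probes reduces the count by a polynomial factor in $n$.

The result counts each right-hand side as one query. It does not cover methods that read the entries of $Q$ or of a factorization. The hard problem also has a quadratic objective, or equivalently one convex quadratic constraint, and Lemma 6 uses the spread of its spectrum. Our proof therefore does not settle the randomized complexity of semidefinite programs with only linear data, or that of linear programs.

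## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Applied Algebra and Geometry*, 2018.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 2019.

[3] O. Bousquet and D. J. L. Herrmann. On the complexity of learning the kernel matrix. In *NIPS*, 2002.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 2008.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

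[8] J. T. Kent, A. M. Ganeiber, and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *J. Computational and Graphical Statistics*, 2018.

[9] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numerical Analysis*, 1979.

[10] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 2004.

[11] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

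[15] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 1996.

[16] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 2005.

[17] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
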